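# Approximation thresholds for cyclic group polyhedra with a right-hand side of bounded order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many facets of the master cyclic group polyhedron $P(C_{n,r})$ are needed to approximate the group problem within a factor $K$. We treat right-hand sides $r$ of fixed order $m$; the zero right-hand side is the case $m=1$. Fix a positive integer $h\equiv1\pmod m$ and a factor $K$ with $h<K<h+m$. For costs in a fixed range $[1,\Lambda]$ with $\Lambda\ge2(h+m)$, the answer is $\exp(n^{1/h+o(1)})$. For arbitrary non-negative costs the same lower bound holds, and we prove the upper bound with $\lfloor h/2\rfloor+1$ in place of $h$. In particular, $P(C_{n,0})$ needs exponentially many facets for each fixed $K<2$, and $\exp(n^{1/2+o(1)})$ facets for $2<K<3$. For fixed $m$, the seeds and mappings of Aráoz, Evans, Gomory and Johnson leave a gap of $\Omega(\ln n/\ln\ln n)$.

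## 1. Introduction

### 1.1. Motivation

Read a row of a simplex tableau for a pure integer program modulo 1, and multiply it by a common denominator $n$. The result is a congruence on the non-basic variables. Supplying one variable for every non-zero residue gives the master problem

$$\sum_{i=1}^{n-1} i x_i\equiv r \pmod n,\qquad x\ge0\text{ and integer},\quad x\ne0. \tag{1.1}$$

The convex hull of its solutions is written $P(C_{n,r})$. The order $m=n/\gcd(n,r)$ of $r$ is the denominator of the basic variable. Thus $m=2$ for a half-integral variable, and $m=1$ for the zero-rhs problem.

Gomory [7] characterized the facets of these polyhedra, and Gomory and Johnson [8] found that their number grows exponentially. Aráoz, Evans, Gomory and Johnson [2] therefore aimed at a catalogue of the important ones, guided by the shooting experiment of [9]. They generate it from a few classes of *seeds* by a few *mappings*. The zero-rhs problem has a special place there. Knapsack facets tilt to facets of $P(C_{n,0})$, and their 0lifting theorem uses zero-rhs facets to treat right-hand sides that lie in a proper subgroup.

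We ask how large such a catalogue must be if it is to give a good bound for every objective. For right-hand sides of bounded order, the answer changes abruptly at certain integer values of the approximation factor $K$. The first change is at $K=m+1$. Below it, exponentially many facets are needed. Above it, $\exp(n^{1/2+o(1)})$ facets suffice.

Our measure of strength is the worst-case ratio of Goemans [6]. Shim, Chopra and Cao [13] study such a ratio when particular facets are removed from the master knapsack polytope. Averkov, Basu and Paat [3] determine which families of lattice-free sets approximate corner polyhedra with continuous non-basic variables, and the denominator of the fractional vertex matters there too. Those results concern the kinds of cuts used. We know of no published bounds on the number of cuts needed to approximate $P(C_{n,r})$.

### 1.2. Structure of paper

Section 2 states the two main theorems. Section 3 proves their lower bounds from the $B_h$ sets of Bose and Chowla [4]. The argument is an arithmetic relative of the use of high-girth graphs in lower bounds for distance oracles [14].

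Section 4 shows that any large collection of solutions can be cut into pieces and reassembled into a new solution that takes at most one piece from each. This extends the problem of finding equal sums of distinct elements, studied by Ruzsa [12]. It uses a branching argument familiar from representative families [11]. It also uses sums whose representations survive the deletion of a few terms, a common device in additive arguments (see [5] for a recent use).

Section 5 derives the upper bounds. There we adapt the count of shattered sets by which Alon, Hanneke, Holzman and Moran [1] disambiguate partial concept classes. The new requirement is that the vectors produced must be valid inequalities. Section 6 applies the lower bound to the catalogue of [2], and appendix A tabulates the exponents.

## 2. The master cyclic group problem

Write $P=P(C_{n,r})$. Its recession cone is the non-negative orthant. A vector $\pi\ge0$ is *valid* if $\pi x\ge1$ on $P$. By a *facet* we mean a valid vector whose inequality is facet-defining. The facets and the constraints $x\ge0$ describe $P$.

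By Gomory's characterization ([7]; theorems 2.1 and 2.2 of [2]), the facets are the vertices of a polytope in $[0,1]^{n-1}$. That polytope is defined by $O(n^2)$ non-negativity, subadditivity and complementarity constraints.

For a finite family $\mathcal F$ of valid vectors, let

$$Q(\mathcal F)=\{x\ge0:\ \pi x\ge1\text{ for all }\pi\in\mathcal F\}.$$

We call $\mathcal F$ a *$K$-approximation* for a cost vector $c\ge0$ if

$$\min\{cx:x\in P\}\le K\min\{cx:x\in Q(\mathcal F)\}.$$

Let $N(n,r,K)$ be the least number of facets that form a $K$-approximation for all $c\ge0$. Define $N_\Lambda(n,r,K)$ in the same way for all $c\in[1,\Lambda]^{n-1}$. Clearly $N_\Lambda\le N$.

In both theorems, $m$ and $h$ are fixed positive integers, $K$ is fixed, and

$$h\equiv1\pmod m,\qquad h<K<h+m. \tag{2.1}$$

The right-hand side $r$ has order $m$ in the cyclic group $C_n$, and $n\to\infty$. Implied constants depend on the fixed parameters.

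**Theorem 2.1 (Bounded costs).** *Assume (2.1) and fix $\Lambda\ge2(h+m)$. Then*

$$\Omega(n^{1/h})\le\ln N_\Lambda(n,r,K)\le O(n^{1/h}\ln^2n).$$

**Theorem 2.2 (All costs).** *Assume (2.1). Then*

$$\Omega(n^{1/h})\le\ln N(n,r,K)\le n^{1/(\lfloor h/2\rfloor+1)}(\ln n)^{O(1)}.$$

The lower bounds hold for families of arbitrary valid inequalities in the variables $x$. They do not apply to formulations with additional variables. The upper bounds are existence results.

The two exponents in theorem 2.2 agree for $h=1$ and $h=2$. We do not determine the exponent for unrestricted costs when $h\ge3$, nor the behaviour at the threshold values $K=h$ themselves.

## 3. Lower bounds

Section 3.1 reduces the lower bounds to finding many complementary pairs with no short solutions among them. Section 3.2 constructs such pairs.

### 3.1. Complementary pairs

A *complementary pair* is a set $\{a,r-a\}$ of two distinct non-zero elements of $C_n$. A *transversal* of a collection of disjoint pairs contains one element of each pair. The *length* of a solution $x$ is $\sum_i x_i$.

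**Lemma 3.1.** *Suppose there are $M$ disjoint complementary pairs such that every solution supported on a transversal has length at least $2g$. Let $1\le K<g$, and let $\mathcal F$ be a $K$-approximation for all costs in $\{1,2g\}^{n-1}$. Then*

$$\ln|\mathcal F|\ge\frac M2\Big(1-\frac Kg\Big)^2.$$

*Proof.* Choose $\gamma$ with $2<\gamma<2g/K$. For a transversal $A$, let $c^A$ equal $1$ on $A$ and $2g$ elsewhere. Let $x^A$ equal $\gamma/M$ on $A$ and $0$ elsewhere. Every solution costs at least $2g$, whereas $c^Ax^A=\gamma$. Hence some member of $\mathcal F$ cuts off $x^A$.

Now fix a valid $\pi$ and choose $A$ uniformly at random. For each pair we have $\pi_a+\pi_{r-a}\ge1$. So the $M$ numbers $\min\{\pi_a,1\}$ with $a\in A$ are independent, lie in $[0,1]$, and have means at least $1/2$. If $\pi x^A<1$, their average is below $1/\gamma$. By Hoeffding's inequality, this has probability at most $\exp(-2M(1/2-1/\gamma)^2)$.

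A union bound gives $\ln|\mathcal F|\ge2M(1/2-1/\gamma)^2$. Let $\gamma$ tend to $2g/K$. □

*Example 3.2.* Let $r=0$ and let $4$ divide $n$. The odd residues form $n/4$ complementary pairs. A solution on a transversal has even length, and that length is not $2$. Hence $\ln N(n,0,K)\ge\frac n8(1-K/2)^2$ for $1\le K<2$.

### 3.2. Pairs from $B_h$ sets

A set of integers is a *$B_h$ set* if distinct multisets of $h$ of its elements have distinct sums. For every prime $q$ there is a $B_h$ set of $q$ integers in $[0,q^h)$. This is trivial for $h=1$, and it is the theorem of Bose and Chowla [4] for $h\ge2$.

**Theorem 3.3 (Pairs).** *Let $r$ have order $m$, and let $h\ge1$ satisfy $h\equiv1\pmod m$. Put $g=h+m$ and $\beta=\lfloor n/(5mg^2)\rfloor$. Suppose $\beta\ge2^h$ and $1\le K<g$. If $\mathcal F$ is a $K$-approximation for all costs in $\{1,2g\}^{n-1}$, then*

$$\ln|\mathcal F|\ge\frac14\Big(1-\frac Kg\Big)^2\beta^{1/h}.$$

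*Proof.* By Bertrand's postulate, there is a $B_h$ set $\{b_1,\dots,b_M\}\subseteq[0,\beta)$ with $M\ge\beta^{1/h}/2$. Put $a_i=2g\beta+b_i$ and $d=n/m$. Note that $d$ divides both $n$ and $r$.

Since $g\ge2$, a sum of fewer than $2g$ of the $a_i$ is less than

$$2g(2g+1)\beta\le5g^2\beta\le d.$$

In particular, $0<a_i+a_j<d$. So the elements $a_i$ and $r-a_i$ are non-zero and pairwise distinct, even modulo $d$.

Suppose some transversal supports a solution of length less than $2g$. Let $U$ be the multiset of indices of its terms $a_i$, and $V$ that of its terms $r-a_i$. No index occurs in both, and

$$\sum_{i\in U}a_i-\sum_{i\in V}a_i\equiv(1-|V|)\,r\pmod n.$$

The left side is divisible by $d$ and has absolute value less than $d$, so it is zero. Since $|\sum_Ub_i-\sum_Vb_i|<2g\beta$, this forces $|U|=|V|$ and $\sum_Ub_i=\sum_Vb_i$.

The congruence now gives $|V|\equiv1\pmod m$. As $1\le|V|<g$, we get $|V|\le h$. Add $h-|V|$ copies of one index to both multisets. The $B_h$ property then gives $U=V$, a contradiction. Hence lemma 3.1 applies. □

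For fixed $m$, $h$ and $K$, this proves the lower bounds in theorems 2.1 and 2.2.

## 4. Sums from distinct rows

In this section $\Gamma$ is a finite abelian group and $h,L$ are positive integers. We are given an array of elements of $\Gamma$ with $M$ rows and $L$ columns, in which every row has the same sum. We want $hL$ entries, in distinct rows, whose sum is $h$ times the row sum. Sections 4.1 and 4.2 prepare the tools, and section 4.3 gives two sufficient conditions on $M$.

To keep track of the number of terms, append a coordinate $1$ to every entry. The entries then lie in $\Gamma\times\mathbb Z$, and we write $|y|$ for the last coordinate of $y$. Let $\rho$ be the common row sum, so that $|\rho|=L$. Put $Y=\Gamma\times\{0,\dots,hL\}$.

A *representation* of $y$ is a set of entries with sum $y$, no two in the same row. It uses exactly $|y|$ rows. Our goal is a representation of $h\rho$.

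### 4.1. Available sums

**Definition 4.1.** *An element $y\in Y$ is **available over** a set $I$ of rows if the following holds. For every set $Z$ of at most $2hL-|y|$ rows with $Z\cap I=\emptyset$, some representation of $y$ uses no row of $Z$.*

Informally, the rows of $I$ are the only ones that $y$ might be unable to do without. Availability is preserved when $I$ is enlarged, and $0$ is available over $\emptyset$.

**Lemma 4.2.**

1. *Let $y$ be available over $I$, with $|y|<hL$, and let $a$ be an entry of a row $\alpha\notin I$. Then $y+a$ is available over $I\cup\{\alpha\}$.*
2. *Let $y$ and $y'$ be available over disjoint sets $I$ and $J$, with $|J|\le h$. Then $y+y'$ has a representation.*
3. *Each $y\in Y$ has a list $\mathcal L(y)$ of at most $h(2hL)^h$ rows with the following property. If $y$ is available over $I$ and $|I|\le h$, then $y$ is available over $I\cap\mathcal L(y)$.*

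*Proof.* For (1), given $Z$, represent $y$ avoiding $Z\cup\{\alpha\}$ and add the entry $a$.

For (2), represent $y$ avoiding $J$. This uses at most $hL$ rows, none of them in $J$. So $y'$ has a representation avoiding those rows.

For (3), let $\mathcal L(y)$ be the union of the inclusion-minimal sets of size at most $h$ over which $y$ is available. It suffices to show that there are at most $(2hL)^h$ such sets.

Build a tree of sets with root $\emptyset$. Stop at a node $I_0$ if $|I_0|=h$ or if $y$ is available over $I_0$. Otherwise, some set $Z$ of at most $2hL$ rows is disjoint from $I_0$ and meets every representation of $y$. Give $I_0$ the children $I_0\cup\{\alpha\}$ for $\alpha\in Z$.

Let $I$ be one of the minimal sets, and let $I_0\subsetneq I$ be a node. We did not stop at $I_0$, and $I$ must meet the corresponding set $Z$. Hence $I$ contains a child of $I_0$. It follows that $I$ is a leaf, and the tree has at most $(2hL)^h$ leaves. □

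### 4.2. Ladders

A *prefix* of a row is the sum of its first $j$ entries, and a *suffix* is the sum of its last $j$ entries, where $0\le j\le L$. Both are called *segments*. A *sample* is a sequence of $R$ distinct rows.

**Definition 4.3.** *A **ladder** of height $s\le h$ consists of distinct rows $\alpha_1,\dots,\alpha_s$ of the sample and a segment $b_l$ of each $\alpha_l$, such that*

$$\alpha_l\in\mathcal L(b_1+\dots+b_l+w_l)\qquad\text{for }l=1,\dots,s.$$

*Here each $w_l$ is a sum of segments, one from each of at most $h-l$ rows of the sample other than $\alpha_1,\dots,\alpha_l$. The **total** of the ladder is $b_1+\dots+b_s$.*

An initial part of a ladder is a ladder. The rows of a ladder can nearly be recovered from its total, so high ladders are rare.

**Lemma 4.4.** *For all $h$ and $R$ there is a constant $C$ with the following property. If $1\le s\le h$ and $M\ge(2L)^C|\Gamma|^{1/s}$, then some sample has no ladder of height $s$.*

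*Proof.* We count the samples that have such a ladder. First choose its pattern. This consists of the places in the sample of the rows $\alpha_l$ and of the rows used in each $w_l$, together with the kind and length of every segment involved. There are at most $(1+R(2L+2))^{h^2}$ patterns.

Next choose the $R-s$ rows outside the ladder, and choose the total. This can be done in at most $M^{R-s}|Y|$ ways.

These data determine $w_s$, so $\alpha_s$ lies in a known list. Once $\alpha_s$ is chosen, we know $b_s$, hence $b_1+\dots+b_{s-1}$, and we also know $w_{s-1}$. So $\alpha_{s-1}$ lies in a known list, and we continue downwards. There are at most $(h(2hL)^h)^s$ outcomes.

Altogether at most $(2L)^{C'}|\Gamma|M^{R-s}$ samples have a ladder of height $s$, where $C'$ depends only on $h$ and $R$. For large enough $C$ this is less than $M^R/2$. For large enough $C$ we also have $M\ge R^2$, so there are at least $M^R/2$ samples. □

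### 4.3. Two exchange theorems

The first theorem has the better exponent. The second depends only polynomially on $L$.

**Theorem 4.5 (Short rows).** *For all $h$ and $L$ there is a constant $C$ such that $h\rho$ has a representation whenever $M\ge C|\Gamma|^{1/h}$.*

*Proof.* By Ramsey's theorem, choose $R$ so that every colouring of the $h$-subsets of an $R$-set with $hL$ colours has a monochromatic set of size $3h$. By lemma 4.4, take a sample with no ladder of height $h$. For an $h$-subset $S$ of the sample, let $y_j(S)$ be the sum of the prefixes of length $j$ of its rows.

Suppose some $S$ is disjoint from $\mathcal L(y_j(S))$ for all $j=1,\dots,L$. If $y_{j-1}(S)$ is available over $\emptyset$, then $y_j(S)$ is available over $S$ by lemma 4.2(1), and hence over $\emptyset$ by lemma 4.2(3). By induction, $y_L(S)=h\rho$ has a representation.

Otherwise, colour each $S$ by a pair $(i,j)$ such that its $i$-th row, in the order of the sample, lies in $\mathcal L(y_j(S))$. Take $3h$ rows all of whose $h$-subsets have the same colour $(i,j)$. Split them into three consecutive blocks of size $h$.

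Let $T$ be a subset of the middle block with $|T|=l\ge1$. Complete it to an $h$-set by adding $\min\{i-1,h-l\}$ rows from the first block and the remainder from the last block. The $i$-th row of this set lies in $T$. So some $\alpha\in T$ belongs to $\mathcal L(b+w)$, where $b$ is the sum of the prefixes of length $j$ of the rows in $T$, and $w$ is a sum of $h-l$ prefixes of rows outside $T$.

Start with the whole middle block, remove this row $\alpha$, and repeat. In reverse order, the removed rows form a ladder of height $h$. This is a contradiction. □

**Theorem 4.6 (Long rows).** *Let $k=\lfloor h/2\rfloor$. There is a constant $C$, depending only on $h$, such that $h\rho$ has a representation whenever $M\ge(2L)^C|\Gamma|^{1/(k+1)}$.*

*Proof.* By lemma 4.4, take a sample of $R=k^2+h$ rows in which every ladder has height at most $k$.

Call a ladder *forward* if its segments $b_l$ are prefixes and its total is available over $\{\alpha_1,\dots,\alpha_s\}$. Define *backward* ladders in the same way with suffixes. The empty ladder is of both kinds. A ladder lies *in* a subset $X$ of the sample if its rows $\alpha_l$ do; the rows used in the $w_l$ may be anywhere in the sample.

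The proof has three steps.

**1. A highest ladder absorbs other rows.** Take a forward ladder of greatest height in $X$, with row set $I$ and total $u$. We claim that $u+w$ is available over $I$ whenever $w$ is a sum of prefixes, one from each of at most $h-|I|$ rows of $X\setminus I$.

If not, take a counterexample with $|w|$ least. Write $w=w'+b$, where $b$ is a non-empty prefix of a row $\alpha$ and $w'$ comes from the other rows. Let $b^-$ be $b$ without its last entry.

By minimality, both $u+w'+b^-$ and $u+b^-$ are available over $I$. By lemma 4.2(1), both $u+w$ and $u+b$ are available over $I\cup\{\alpha\}$. Since $u+w$ is not available over $I$, lemma 4.2(3) gives $\alpha\in\mathcal L(u+b+w')$. So appending $\alpha$ and $b$ gives a higher forward ladder in $X$, a contradiction.

The same statement holds for backward ladders and suffixes, with the same proof.

**2. Two disjoint highest ladders.** Let $H(X)$ be the greatest height of a backward ladder in $X$. Start with the whole sample as $X$. As long as deleting some set of at most $k$ rows lowers $H(X)$, delete it. This happens at most $k$ times, so the final set $X$ has at least $h$ rows.

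Take a highest forward ladder in $X$, with row set $I$ and total $u$. Since $|I|\le k$, we have $H(X\setminus I)=H(X)$. Hence some highest backward ladder in $X$ has a row set $J$ disjoint from $I$. Let $v$ be its total.

**3. Each ladder absorbs the rest of the other's rows.** Since $|I|+|J|\le2k\le h$, we can choose a set $E$ of $h-|I|-|J|$ further rows of $X$.

Form $y$ by adding to $u$ the whole rows of $E$ and the prefixes of the rows of $J$ that are missing from $v$. Form $y'$ by adding to $v$ the suffixes of the rows of $I$ that are missing from $u$.

By step 1, $y$ is available over $I$ and $y'$ is available over $J$. Their sum is $h\rho$, so lemma 4.2(2) completes the proof. □

The pairs $(h,1/(k+1))=(2,1/2)$ and $(4,1/3)$ also occur in algorithms that approximate the girth of a directed graph; see [10] and the work cited there.

## 5. Upper bounds

Section 5.1 shows that the facets cannot make too many independent choices of which coefficients are small. Section 5.2 turns this into a short list of lower estimates for all facets, and section 5.3 completes the proofs.

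Throughout, $h\equiv1\pmod m$, so that $hr\equiv r\pmod n$. Fix constants $0<\theta<\tau<1/h$, and assume $n\ge\max\{3,1/(\tau-\theta)\}$. Let $L\ge2$ be an integer.

### 5.1. Probes

We first recall Gomory's irreducibility argument [7], in a form that includes $r=0$.

**Lemma 5.1.** *A vertex $z$ of $P$ has length at most $n$ and at most $\log_2(n+1)$ non-zero coordinates.*

*Proof.* Suppose distinct integer vectors $u,v$ with $0\le u,v\le z$ have the same group sum. Then $z\pm(u-v)$ are non-negative, satisfy the congruence in (1.1), and have midpoint $z$. Since $z$ is a vertex, one of them must be zero, which forces $\{u,v\}=\{0,z\}$. Hence $\prod_i(1+z_i)\le n+1$, and both claims follow. □

Let $T=\{0,1/n^2,2/n^2,\dots,1\}$.

**Definition 5.2.** *A **probe** consists of a vertex $z$ with at most $L$ non-zero coordinates and a threshold $t_i\in T$ for each $i$ in its support, such that $\sum_i z_it_i\le\tau$.*

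*A set $V$ of facets **shatters** a multiset of probes if the following holds. However we pick one of the conditions $\pi_i\le t_i$ from each member, some $\pi\in V$ satisfies all the picked conditions. Repeated members receive independent picks.*

No facet satisfies all the conditions of one probe, because $\pi z\ge1$. A sub-multiset of a shattered multiset is shattered. Let $D$ be the largest size of a multiset shattered by the set of all facets.

**Lemma 5.3.** *We have $D\le n^{1/(\lfloor h/2\rfloor+1)}L^{O(1)}$. For fixed $L$, we have $D=O(n^{1/h})$.*

*Proof.* Put

$$W=\Big\lfloor\frac{L}{1/h-\tau}\Big\rfloor+1,\qquad W_0=\lfloor W\tau\rfloor+L,\qquad q=hLW_0+1.$$

Then $hW_0<W$ and $q=O(L^2)$.

In each probe, give the index $i$ the weight $\omega_i=\lceil Wz_it_i\rceil$. These weights sum to at most $W_0$. Increase one of them so that the sum is exactly $W_0$.

Given a shattered multiset, form an array over $\Gamma=C_n\times C_q$ with one row for each member. The row consists of the entries $(iz_i,\omega_i)$, padded to length $L$ by entries $(0,0)$. Every row has sum $(r,W_0)$.

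Suppose the number of rows is large enough for theorem 4.5 or theorem 4.6. Then some $hL$ entries in distinct rows have sum $(hr,hW_0)=(r,hW_0)$. Their weights add up to an integer less than $q$, which must therefore equal $hW_0$. In particular, not all these entries are padding.

Let $x$ be the sum of the vectors $z_ie_i$ over the selected entries that are not padding, where $e_i$ is the $i$-th unit vector. Then $x$ is a solution of (1.1). At most one entry was selected from each probe, so some facet $\pi$ satisfies all the corresponding conditions. This gives $\pi x\le hW_0/W<1$, a contradiction.

Hence $D$ is below the thresholds of both theorems. Since $|\Gamma|=O(nL^2)$, the bounds follow. □

### 5.2. Lower estimates for all facets

Let $\operatorname{sh}(V)$ be the number of multisets shattered by $V$. It is at least $1$ when $V\ne\emptyset$, because the empty multiset counts. Write $V[i,t]=\{\pi\in V:\pi_i\le t\}$.

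**Lemma 5.4.** *For every set $V$ of facets and every probe $(z,t)$, some $i$ in the support of $z$ satisfies*

$$\operatorname{sh}(V[i,t_i])\le(1-L^{-2})\operatorname{sh}(V).$$

*Proof.* Let $\lambda\le L$ be the size of the support, and write $V_i=V[i,t_i]$. Fix a multiset $B$ that does not contain the probe. Let $B_j$ be $B$ together with $j$ copies of the probe.

A set $U$ of facets shatters $B_j$ exactly for $0\le j<\nu(U)$, for some integer $\nu(U)\ge0$. We have $\nu(U)\le\lambda$, since $\lambda$ copies allow us to pick every condition of the probe. Clearly $\nu(V_i)\le\nu(V)$.

If every $V_i$ shatters $B_j$, then $V$ shatters $B_{j+1}$. So if $\nu(V)\ge1$, at least one $\nu(V_i)$ is smaller than $\nu(V)$, and

$$\sum_i\nu(V_i)\le\lambda\nu(V)-1\le\Big(\lambda-\frac1\lambda\Big)\nu(V).$$

The inequality between the outer terms also holds when $\nu(V)=0$. Summing over $B$ gives $\sum_i\operatorname{sh}(V_i)\le(\lambda-1/\lambda)\operatorname{sh}(V)$. The smallest of the $\lambda$ terms satisfies the claim. □

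**Lemma 5.5.** *There is a set $\mathcal P$ of non-negative vectors such that*

1. *every facet $\pi$ satisfies $\pi\ge p$ for some $p\in\mathcal P$,*
2. *$pz\ge\theta$ for all $p\in\mathcal P$ and all vertices $z$ with at most $L$ non-zero coordinates, and*
3. *$\ln|\mathcal P|=O(DL^3\ln^2n)$.*

*Proof.* Let $V$ be a non-empty set of facets. For each $i$, let $t_i$ be the least element of $T$ with

$$\operatorname{sh}(V[i,t_i])>(1-L^{-2})\operatorname{sh}(V).$$

It exists because $V[i,1]=V$. Define $p=p(V)$ by $p_i=\max\{t_i-n^{-2},0\}$.

Let $z$ be a vertex as in (2). If $\sum_i z_it_i\le\tau$, then $z$ with these thresholds is a probe that contradicts lemma 5.4. Hence, by lemma 5.1, $pz\ge\tau-1/n\ge\theta$.

Suppose $\pi\in V$ does not satisfy $\pi\ge p$. Then $\pi\in V[i,p_i]$ for some $i$ with $p_i>0$. For each such $i$, the minimality of $t_i$ gives

$$\operatorname{sh}(V[i,p_i])\le(1-L^{-2})\operatorname{sh}(V).$$

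Start from the set $V_0$ of all facets. Record $p(V)$, and repeat the construction on each non-empty set $V[i,p_i]$ with $p_i>0$. The resulting tree has depth at most $L^2\ln\operatorname{sh}(V_0)$, and each node has fewer than $n$ children. The recorded vectors satisfy (1) and (2).

There are $n^{O(L)}$ probes, so $\ln\operatorname{sh}(V_0)=O(DL\ln n)$. This gives (3). □

### 5.3. Proofs of the main theorems

By linear programming duality, every valid inequality is implied by $x\ge0$ and at most $n-1$ facets. It is therefore enough to construct small families of valid vectors.

*Proof of theorem 2.2.* Take $\theta=1/K$ and $L=\lfloor\log_2(n+1)\rfloor$. By lemmas 5.1 and 5.5, the vectors $Kp$ with $p\in\mathcal P$ are valid. Let $\mathcal F$ be their family.

If $x\in Q(\mathcal F)$ and $\pi$ is a facet, then $\pi(Kx)\ge Kpx\ge1$ for a suitable $p\in\mathcal P$. Thus $Kx\in P$, and $\mathcal F$ is a $K$-approximation for every $c\ge0$. Lemmas 5.3 and 5.5 give the stated size. The lower bound is theorem 3.3. □

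*Proof of theorem 2.1.* Choose $\theta$ with $1/K<\theta<1/h$. Put $\varepsilon=(\theta-1/K)/(2\Lambda)$ and $L=\lceil1/\varepsilon\rceil$. Let $\mathcal F$ consist of the vectors $(p+\varepsilon\mathbf 1)/\theta$ with $p\in\mathcal P$.

These vectors are valid. Vertices with at most $L$ non-zero coordinates are covered by lemma 5.5, and every other vertex has $\varepsilon\sum_i z_i\ge1$.

Let $c\in[1,\Lambda]^{n-1}$, and let $x$ minimize $cx$ on $Q(\mathcal F)$. Problem (1.1) has a solution of length at most $2$, so $\sum_i x_i\le cx\le2\Lambda$. For every facet $\pi$ and a suitable $p\in\mathcal P$, we get

$$\pi x\ge px\ge\theta-2\varepsilon\Lambda=1/K.$$

Hence $Kx\in P$. Since $L$ is fixed, lemmas 5.3 and 5.5 give $\ln|\mathcal F|=O(n^{1/h}\ln^2n)$. The lower bound is again theorem 3.3. □

## 6. Seeds and mappings

### 6.1. Facets with few lines

The cyclic group seeds of [2] have two or four maximal lines. Say that a facet has *at most $\ell$ lines* if $i\mapsto\pi_i$ is the restriction of a continuous piecewise linear function with at most $\ell$ pieces and integer break points.

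**Corollary 6.1 (Lines).** *Under the assumptions of theorem 2.2, suppose a family of facets is a $K$-approximation for all $c\ge0$. Then it contains a facet all of whose automorphic images need $\Omega(n^{1/h}/\ln n)$ lines.*

*Proof.* There are at most $n^\ell$ choices of break points for a facet with at most $\ell$ lines. Each choice confines the facet to a linear space of dimension at most $\ell+1$. The facet is the unique solution of its tight constraints in Gomory's characterization, so within this space it is determined by at most $\ell+1$ of them.

Hence there are $n^{O(\ell)}$ such facets, including their automorphic images. Compare this with the lower bound in theorem 2.2. □

### 6.2. The whole catalogue

By the *catalogue* we mean all facets obtained from the seeds in table B.1 of [2] by any sequence of the mappings in that table.

**Corollary 6.2 (Catalogue).** *Fix $m$, and let $r$ have order $m$. For large $n$, there is a cost vector $c\ge0$ for which the catalogue facets of $P(C_{n,r})$ are not a $K$-approximation with $K=\ln n/(6\ln\ln n)$.*

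*Proof.* Let $f(n)$ count the catalogue facets for the group $C_n$, over all right-hand sides. No mapping starts from a covering facet. So, up to an automorphism, each of these facets is one of the following:

1. a cyclic group seed, or a tilted knapsack seed;
2. a homomorphic lifting, or a tilted cyc or cyc0 image, of a catalogue facet for a group of order $d\le(n+1)/2$;
3. a 0lifting of two catalogue facets for groups of orders $d\ge2$ and $n/d\ge2$.

In each case there are only polynomially many choices of parameters. So for an absolute constant $A$, the number $f(n)$ is at most $n^A$ times the largest of $1$, the numbers $f(d)$ from case 2, and the products $f(d)f(n/d)$ from case 3.

Take logarithms to base 2. In case 2 we have $d\le3n/4$, so $\log^2d\le\log^2n-\frac13\log n$. In case 3,

$$\log^2d+\log^2(n/d)=\log^2n-2\log d\,\log(n/d)\le\log^2n-\log n.$$

By induction, $\log f(n)\le3A\log^2n$.

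Now let $h$ be the largest integer with $h\equiv1\pmod m$ and $h\le\ln n/(3\ln\ln n)$. Apply theorem 3.3 with the factor $(h+m)/2$, which exceeds $K$. Any approximation within this factor for all costs satisfies $\ln|\mathcal F|\ge\beta^{1/h}/16\ge(\ln n)^{3-o(1)}$. For large $n$ this exceeds $\ln f(n)$. □

The proof is unchanged if finitely many new classes of seeds are added, each with polynomially many members per polyhedron.

## A. Summary of exponents

Table A.1 lists the exponent $e$ for which the number of facets needed is $\exp(n^{e+o(1)})$. The factor $K$ is fixed, and so is $\Lambda\ge2(h+m)$. Where two numbers appear, they are the lower and upper bounds proved here. Replacing $1/(k+1)$ by $1/h$ in theorem 4.6 would close these gaps.

**Table A.1.** Exponents for the zero and half-integral right-hand sides

| $r$ | Factor | Costs in $[1,\Lambda]$ | All $c\ge0$ |
|---|---|---|---|
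| $0$ | $1<K<2$ | $1$ | $1$ |
| $0$ | $2<K<3$ | $1/2$ | $1/2$ |
| $0$ | $3<K<4$ | $1/3$ | $1/3$ to $1/2$ |
| $0$ | $4<K<5$ | $1/4$ | $1/4$ to $1/3$ |
| $n/2$ | $1<K<3$ | $1$ | $1$ |
| $n/2$ | $3<K<5$ | $1/3$ | $1/3$ to $1/2$ |
| $n/2$ | $5<K<7$ | $1/5$ | $1/5$ to $1/3$ |
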